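# APPROXIMATION TO BAYES RISK WITH LOGARITHMICALLY MANY BAYES RESPONSES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A game in which player I has $m$ pure strategies is played repeatedly, and player II is not told the number $N$ of plays. Let $|B|$ be the largest difference within a row of II's losses. The main theorem of Hannan ([13], Theorem 4, sharpened there as Theorem 6) gives II a strategy with regret at most $|B|\sqrt{6mN}$. That strategy computes a Bayes response at every play. The lazy variant of Kalai and Vempala [18] reduces the number of these computations to order $\sqrt N$. This paper shows that the correct order is $\ln N$.

Sections 2–7 lead to Theorem 3. It exhibits a strategy which, for every $N$ and every sequence of choices by I, has regret at most
$$\tfrac12(\sqrt m+1)\,|B|\sqrt N$$
and computes only $O(m^5\ln m\,\ln(mN))$ Bayes responses in all. Neither bound involves the number of II's pure strategies, which may be infinite. Theorem 1 shows that order $(m/\ln m)\ln N$ responses can be necessary, even for regret $O(N^\alpha)$ with any fixed $\alpha<1$.

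Section 8 treats convex losses on a convex body. Theorem 4 retains the usual regret bound for following a regularized leader, up to an additive constant, while accessing the body only through linear minimization. In fixed dimension, $O(\ln N)$ minimizations in all suffice for regret $O(\sqrt N)$, and for regret $O(\ln N)$ when the losses are strongly convex.

## §1. INTRODUCTION

Hannan's strategy reduces a sequential decision problem to static ones. A decision-maker who can find a best decision against any given distribution of states can do almost as well, against an arbitrary sequence of states, as the best fixed decision in hindsight. When decisions are numerous, solving the static problem may be the main expense. It is therefore natural to ask how often it must be solved.

The order $\sqrt{mN}$ of the regret cannot be lowered, as Luo, Senapati and Sharan proved [20]. Later strategies attaining it, such as those of [6] and [7], again take a response to a newly perturbed empirical distribution at each play. Kalai and Vempala [18] couple successive perturbations so that the expected number of fresh responses is $O(\sqrt N)$. This is the smallest count known to me for general $m$ and arbitrary sequences. It is also the limit for strategies which always use the latest response, since $J\le\sqrt N$ changes of decision entail regret of order at least $N/J$ [2].

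Much smaller counts are known when the states are independent and identically distributed [5], [17]. For an oblivious adversary and finitely many experts, the recent paper [8] obtains near-optimal regret while following very few distinct experts. The quantity counted here is larger: it includes every optimization performed in finding the decisions and in checking that no others are needed. When the number of states is unrestricted, Hazan and Koren [15] show that learning with $n$ experts takes roughly $\sqrt n$ time even with an optimization oracle. For convex losses, the projection-free methods of [9], [14] and [16] use a number of linear minimizations proportional to $N$.

The strategy below stores the responses it has computed and randomizes among them. The stored decisions need not contain a good response to the current empirical distribution. What is maintained is that the accumulated effect of the restriction, measured against any one fixed decision, is bounded by a constant. A basis of nonnegative affine functions certifies this. New responses are computed only when the basis changes. Each change multiplies a determinant by a fixed factor, and that determinant can grow only polynomially in $N$.

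Several ingredients are borrowed. The regret calculation in Section 7 is Blackwell's [3], in the conic form of [1], [10] and [23]. The improved constant comes only from the choice of norm. The enlargement of the basis in Lemma 1 is a conic version of the simplex method of Yamnitsky and Levin [24], used for rounding as shallow cuts are used in [11]. The search in that lemma is the centre-of-gravity method [19], [22]. Storing oracle answers is a familiar economy; see [4]. The contribution of this paper is Theorem 2, by which one logarithmic budget pays for an entire adversarial sequence of projections, together with its consequences and the lower bound.

# PART I. FINITELY MANY STATES

## §2. THE COMPONENT GAME

Player I has $m\ge2$ pure strategies, or states, represented by the unit vectors $e_1,\dots,e_m$. A pure strategy of II is identified with its vector $\sigma$ of losses, and $\Sigma\subset\mathbb R^m$ is the set of these vectors. Juxtaposition denotes the scalar product. For $w\ge0$ put
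$$\phi(w)=\min_{\sigma\in\Sigma}w\sigma . \tag{1}$$
As in [13], the minimum is assumed to be attained, and a *Bayes response* $\sigma(w)$ is any minimizer. One evaluation of the vector $\sigma(w)$ is a *call*.

Let
$$|B|=\max_i\ \sup_{\sigma,\sigma'\in\Sigma}|\sigma_i-\sigma_i'|$$
be finite, positive and known to II. A known upper bound may be used in its place throughout. Members of $\Sigma$ which are not values of the Bayes response may be discarded, so the games of both Theorem 4 and Theorem 6 of [13] are included.

Calls at $e_1,\dots,e_m$ find the row minima. Subtracting these leaves regret unchanged. After dividing by $|B|$ we may therefore assume
$$\Sigma\subset[0,1]^m,\qquad \sigma(e_i)_i=0,\qquad |B|=1. \tag{2}$$

It will be necessary to minimize linear functions with coefficients of both signs. To do so with calls at nonnegative vectors only, set
$$Y=\{y\in[0,1]^m:\ y\ge\sigma\text{ coordinatewise for some }\sigma\in\Sigma\}. \tag{3}$$
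Given $w=w^+-w^-\in\mathbb R^m$, take $\sigma(w^+)$ and raise to $1$ each coordinate at which $w$ is negative. The resulting point belongs to $Y$ and attains equality in
$$wy\ \ge\ \phi(w^+)-\sum_i w_i^-\qquad(y\in Y).$$
Thus one call minimizes any affine function over $Y$. It also supplies a *witness* $\sigma\le y$ for the minimizer $y$.

Write $\mathbf 1=(1,\dots,1)$. By (2), $Y$ contains the affinely independent points
$$p_0=\mathbf 1,\qquad p_i=\mathbf 1-e_i\quad(i=1,\dots,m), \tag{4}$$
and $\sigma(e_i)$ is a witness for $p_i$.

## §3. THE SEQUENCE GAME

At play $k$, II chooses $\sigma^k\in\Sigma$, possibly at random, and then observes the state $\epsilon^k$. Following [13], a strategy is called *strong* if it does not depend on the number of plays. For a fixed sequence of states put $E^N=\sum_1^N\epsilon^k$. The *regret*, which is the modified regret of [13], is
$$D^N=\mathcal E\sum_{k=1}^N\epsilon^k\sigma^k-\phi(E^N), \tag{1}$$
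where the expectation is over II's randomization.

Let $Q^N$ be the number of distinct pure strategies among $\sigma^1,\dots,\sigma^N$. A strategy that obtains its pure strategies from calls makes at least $Q^N$ calls. The lower bound of the next section concerns $Q^N$, and so it holds even if II knows the whole game.

## §4. A LOWER BOUND ON THE NUMBER OF RESPONSES

Let $\nu=\lfloor m/2\rfloor$. The states are the pairs $(c,t)$ with $1\le c\le\nu$ and $t\in\{0,1\}$, one of them being duplicated if $m$ is odd. Player II chooses $a\in[0,1]^\nu$ and loses $(a_c-t)^2$. Here $|B|=1$.

**THEOREM 1.** *Let $\frac12\le\alpha<1$. Suppose that a strong strategy in this game satisfies $D^N\le KN^\alpha$ for some constant $K$, all $N$ and all sequences of states. Then*
$$\liminf_{N\to\infty}\ \frac{1}{\ln N}\max_{\epsilon^1,\dots,\epsilon^N}\mathcal E\,Q^N\ \ge\ \frac{(1-\alpha)\,\nu}{14\ln(\nu+1)} .$$

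PROOF. Put $d=\nu+1$ and $q=\lceil3/(1-\alpha)\rceil$, so that $6\le q\le3.5/(1-\alpha)$. For each $c$ draw an infinite sequence of uniform base-$d$ digits, all independently. The first $j$ digits determine a half-open interval $I_{jc}\subset[0,1)$ of length $d^{-j}$. Let $x_{jc}$ be its midpoint.

Player I proceeds through levels $j=1,2,\dots$. Level $j$ consists of the stages $(j,1),\dots,(j,\nu)$, each of $T_j=d^{qj}$ plays. During stage $(j,c)$ the states are $(c,t)$, with the $t$ independent Bernoulli variables of mean $x_{jc}$. Level $j$ ends at a time $N_j\le2\nu T_j$. This random sequence is independent of II's randomization, and expectations in this proof are over both.

Against a Bernoulli variable of mean $x$, the forecast $a_c$ has expected loss $x(1-x)+(a_c-x)^2$. Call the second term the excess. Say that $a$ *fits* stage $(j,c)$ if $a_c\in I_{jc}$. The stage is *missed* if no pure strategy used during it fits it. In a missed stage of level $j$, II's total excess is at least
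$$A_j=T_jd^{-2j}/4 .$$

Compare II with the fixed choice $(x_{j1},\dots,x_{j\nu})$. This has no excess at level $j$. Since $x_{jc}\in I_{lc}$ for $l<j$, its total excess at earlier levels is at most
$$\nu\sum_{l<j}A_l\le\frac{\nu A_j}{d^{q-2}-1}\le\frac{\nu A_j}{15}.$$
The assumed regret bound at time $N_j$ therefore gives
$$\mathcal E[\text{number of missed stages at level }j]\le\frac\nu{15}+\frac{K(2\nu T_j)^\alpha}{A_j}. \tag{1}$$
Because $T_j^\alpha/A_j\le4d^{-j}$, the right side is below $\nu/2$ for all large $j$. Hence the expected number of stages not missed in the first $J$ levels is at least $\nu J/2-O(1)$.

Now consider a pure strategy first used at play $k$. Condition on the history through that play and on the digits used by the current and earlier stages. The remaining digits are still independent and uniform. For each $c$, the strategy therefore fits the $l$-th later stage with coordinate $c$ with conditional probability at most $d^{-l}$. The conditional expected number of current or later stages that it fits is at most
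$$1+\nu\sum_{l\ge1}d^{-l}=2 .$$

Every stage not missed is fitted by a strategy first used in it or earlier. Summing over $k\le N_J$ gives
$$2\,\mathcal EQ^{N_J}\ge\nu J/2-O(1).$$
For $N_J\le N<N_{J+1}$ we have $Q^N\ge Q^{N_J}$ and $\ln N\le qJ\ln d+O(1)$. The maximum over sequences is at least the average. The lower limit is thus at least $\nu/(4q\ln d)$, which proves the theorem. ∎

## §5. POOLS AND FRAMES

In this section and the next, $Y$ may be any subset of $\mathbb R^m$, $m\ge2$, with two properties:

- One call returns a minimizer over $Y$ of any given affine function.
- $Y$ contains affinely independent points $p_0,\dots,p_m$. These are used only in the analysis.

A *pool* is a finite nonempty set $\Pi\subset Y$. For any set $Z$, let $C(Z)$ be the convex cone of affine functions on $\mathbb R^m$ that are nonnegative on $Z$. Thus $C(Y)\subset C(\Pi)$.

A *frame* is a basis $b=(b_0,\dots,b_m)$ of the space of affine functions with every $b_i\in C(Y)$. Its *total* is $u=\sum b_i$, and its *size* is
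$$\Delta(b)=|\det(b_i(p_j))|>0 .$$
Column $j$ of this matrix is nonnegative and has sum $u(p_j)$. Hadamard's inequality gives
$$\Delta(b)\le\prod_{j=0}^m u(p_j). \tag{1}$$

For $h\in\mathbb R^{m+1}$ write $hb=\sum h_ib_i$. The pool $\Pi$ *secures* the frame $b$ if
$$hb\in C(\Pi)\quad\text{implies}\quad\sum_ih_i\ge\tfrac14\max_ih_i . \tag{2}$$

Two standard facts will be used. First, $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$. Second, by Grünbaum's theorem [12], a half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume.

**LEMMA 1.** *Given a pool $\Pi$ and a frame $b$, at most $3m(m+1)\ln(8m)$ calls suffice to find one of the following:*

*(a) a pool containing $\Pi$ that secures $b$;*

*(b) a frame $b'$ with the same total as $b$ and with $\Delta(b')\ge e^{1/(144m^2)}\Delta(b)$.*

PROOF. For $i=0,\dots,m$ let
$$U_i=\Big\{h:\ h_i=1,\quad h_j\le\tfrac54\ \ (j\ne i),\quad-\tfrac34\le\sum_{j\ne i}h_j\le-\tfrac12\Big\},$$
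$$K_i=\{h\in U_i:\ hb\in C(\Pi)\}.$$
Volumes are taken in the $m$ coordinates other than $h_i$. On $U_i$ the numbers $\frac54-h_j$, $j\neq i$, are nonnegative and have sum at most $2m$. Hence $U_i$ has volume at most $(2m)^m/m!$.

Treat each $i$ in turn. As long as $K_i$ has volume at least $4^{-m}/m!$, take its centroid $h$ and minimize $hb$ over $Y$. If the minimum is negative, add the minimizer $y$ to $\Pi$. This removes from $K_i$ every $h'$ with $(h'b)(y)<0$, and the centroid is among these. The volume is therefore multiplied by at most $1-1/e$. The number of calls for this $i$ is at most
$$1+\frac{m\ln(8m)}{-\ln(1-1/e)}\le3m\ln(8m).$$

Suppose that some minimum is nonnegative, so that $h\in U_i$ and $hb\in C(Y)$. Stop, put $\lambda=1/(36m^2)$, and define
$$b_j'=(1-\lambda h_j)b_j\quad(j\ne i),\qquad b_i'=(1-\lambda)b_i+\lambda\,hb=b_i+\lambda\sum_{j\ne i}h_jb_j . \tag{3}$$
On $U_i$ we have $\sum_{j\ne i}|h_j|\le\frac52m+\frac34\le3m$. In particular $|\lambda h_j|\le\frac12$. The functions (3) therefore lie in $C(Y)$, and their sum is the total of $b$. The change of basis has determinant $\prod_{j\ne i}(1-\lambda h_j)$, whose logarithm is at least
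$$\frac\lambda2-9m^2\lambda^2=\frac1{144m^2}.$$
This is alternative (b).

Otherwise the search ends with every $K_i$ of volume less than $4^{-m}/m!$. Suppose that some $h$ violates (2) for the final pool, and let $h_i$ be a largest coordinate. Membership of $hb$ in $C(\Pi)$ is preserved when $h$ is multiplied by a positive number or a coordinate of $h$ is raised.

- If $h_i>0$, scale $h$ so that $h_i=1$. Then $\sum_{j\ne i}h_j<-\frac34$.
- If $h_i\le0$, then $h\le0$ and $h\ne0$, so $\sum_{j\ne i}h_j<0$. Scale this sum to $-1$ and then raise $h_i$ to $1$.

In either case, raise the other coordinates, keeping them at most $1$, until their sum is $-\frac34$. Then $K_i$ contains the simplex
$$h+\Big\{g\ge0:\ g_i=0,\ \sum_j g_j\le\tfrac14\Big\},$$
whose volume is $4^{-m}/m!$. This contradiction establishes (a). ∎

The next lemma shows why (2) is useful. A small function known only to be nonnegative on the pool can be absorbed into the frame. Put
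$$\eta=\frac1{72m^2}.$$

**LEMMA 2.** *Suppose that $\Pi$ secures $b$, that $hb\in C(\Pi)$ and that $\max_ih_i\le\eta$. Then $b_i'=(1+h_i)b_i$ defines a frame. If $\max_ih_i=\eta$, then $\Delta(b')\ge e^{1/(576m^2)}\Delta(b)$.*

PROOF. If $\max h_i<0$, then $\sum h_i\le\max h_i<\frac14\max h_i$, contrary to (2). Thus $\max h_i\ge0$, and (2) gives $\sum h_i\ge0$. It follows that
$$\sum|h_i|\le2\sum h_i^+\le2(m+1)\eta\le3m\eta\le\tfrac12 .$$
Hence $b'$ is a frame. When $\max h_i=\eta$,
$$\sum\ln(1+h_i)\ge\frac\eta4-9m^2\eta^2=\frac\eta8=\frac1{576m^2}.\qquad∎$$

Exact centroids are a convenience. The ellipsoid method [11] performs the search of Lemma 1 with polynomially many arithmetic operations, at the cost of a further factor $O(m)$ in the number of calls.

## §6. THE ACCUMULATED EFFECT OF RESTRICTION TO A POOL

A *task* is a rule that assigns to each pool $\Pi$ a function $v_\Pi\in C(\Pi)$. These functions are required to be bounded above on $Y$, uniformly in $\Pi$. In the applications, $v_\Pi\ge0$ is the optimality condition of a minimization restricted to the pool, and $v_\Pi$ is computed without calls.

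To *perform* a task is to enlarge the current pool through finitely many pools $\Pi_1\subset\dots\subset\Pi_l$ and to return a convex combination
$$v=\sum_j\theta_jv_{\Pi_j}. \tag{1}$$
Tasks arrive one at a time, and each may depend on all earlier results.

**THEOREM 2.** *Let an initial pool be given, together with a frame $b^0$ whose total is a constant $\gamma>0$. Any sequence of tasks can be performed deterministically so that the results $v^1,v^2,\dots$ satisfy*
$$\gamma+\sum_{k=1}^nv^k(y)\ge0\qquad\text{for all }n\text{ and all }y\in Y. \tag{2}$$
*If the functions of the first $n$ tasks are at most $M\ge0$ on $Y$, then the number of calls made through task $n$ is at most*
$$3m(m+1)\ln(8m)\,\big(1+576m^2\Lambda\big),\qquad\Lambda=\ln\frac{(\gamma+nM)^{m+1}}{\Delta(b^0)}. \tag{3}$$
*The procedure uses neither $n$ nor $M$.*

PROOF. To *settle* a frame is to apply Lemma 1 repeatedly, replacing the frame whenever (b) occurs, until (a) occurs. This does not change the total.

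The procedure keeps a pool $\Pi$, a frame $b$ and a vector $h$ such that
$$\Pi\text{ secures }b,\qquad hb\in C(\Pi),\qquad\max_ih_i<\eta. \tag{4}$$
It starts by settling $b^0$ and putting $h=0$. The *reserve* is the function $\sum_i(1+h_i)b_i$. Initially it equals $\gamma$. By Lemma 2 it is nonnegative on $Y$ whenever (4) holds.

To perform a task, set $\tau=1$ and repeat the following step. For the current pool and frame, write $v_\Pi=gb$.

(i) If $\max_i(h_i+\tau g_i)<\eta$, record $\Pi$ with weight $\tau$ and replace $h$ by $h+\tau g$. The task is finished.

(ii) Otherwise take $\theta\in(0,\tau]$ with $\max_i(h_i+\theta g_i)=\eta$, and record $\Pi$ with weight $\theta$. Replace each $b_i$ by $(1+h_i+\theta g_i)b_i$. Put $h=0$, reduce $\tau$ by $\theta$, and settle the new frame.

Both $hb$ and $gb$ belong to the convex cone $C(\Pi)$. Hence (i) preserves (4). For the same reason Lemma 2 applies in (ii), and settling then restores (4). In each case the reserve increases by exactly the recorded weight times $v_\Pi$. The weights recorded during a completed task sum to one, and they define its result (1). After $n$ tasks the reserve is therefore $\gamma+\sum_1^nv^k$, which proves (2).

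It remains to prove termination and to count calls. The total of each frame equals the reserve at the moment that frame is created. Through task $n$, this is at most $\gamma+nM$ on $Y$. By (5.1), every such frame has size at most $(\gamma+nM)^{m+1}$.

Each replacement of the frame, whether by Lemma 1 or by Lemma 2, increases $\ln\Delta$ by at least $1/(576m^2)$. There are consequently at most $576m^2\Lambda$ replacements. In particular, all the loops terminate. Calls occur only in Lemma 1, which is applied once to each frame. This gives (3). ∎

## §7. THE STRATEGY AND ITS REGRET

**THEOREM 3.** *In every game of Section 2 there is a strong strategy such that, for all $N$ and all sequences of states,*
$$D^N\le\tfrac12(\sqrt m+1)\,|B|\,\sqrt N, \tag{1}$$
*and the number of calls made for the first $N$ plays is at most*
$$10^4\,m^5\ln(8m)\,\ln(mN). \tag{2}$$
*The strategy is given only $m$, $|B|$ and the answers to its calls. It plays only pure strategies returned by those calls.*

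PROOF. Adopt the normalization (2.2), the set $Y$ of (2.3) and the points (2.4).

*An inner product.* Write an affine function as $z(y)=a+c(y-\frac12\mathbf 1)$, with $a\in\mathbb R$ and $c\in\mathbb R^m$. Define
$$\langle z,z'\rangle=\frac4{\sqrt m}\,aa'+cc' .$$
Let $\kappa_y$ be the function with coefficients $a=\sqrt m/4$ and $c=y-\frac12\mathbf 1$. Then
$$\langle\kappa_y,z\rangle=z(y),\qquad\|\kappa_y\|^2\le\frac{\sqrt m+m}4\qquad(y\in Y). \tag{3}$$

Let $P(\Pi)$ be the convex cone generated by the $\kappa_y$ with $y\in\Pi$, and let $\pi_\Pi$ be the nearest-point projection onto it. By (3), the dual cone of $P(\Pi)$ is $C(\Pi)$. The elementary properties of projection onto a closed convex cone give
$$\pi_\Pi z-z\in C(\Pi),\qquad\|\pi_\Pi z\|^2+\|\pi_\Pi z-z\|^2=\|z\|^2. \tag{4}$$

*The strategy.* Start the procedure of Theorem 2 with the pool $\{p_1,\dots,p_m\}$, with $\gamma=1/m$, and with the frame
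$$b_i^0(y)=\frac{1-y_i}{m^2}\quad(1\le i\le m),\qquad b_0^0(y)=\frac1{m^2}\sum_iy_i .$$
Its total is $\gamma$, and evaluation at the points (2.4) gives $\Delta(b^0)=m^{-2m-1}$.

At play $k$, II draws a point from a distribution on the current pool and uses its witness. Let $s^k$ be the mean of this distribution. The expected loss is then at most $\epsilon^ks^k$. Define the affine function
$$\rho^k(y)=\epsilon^k(s^k-y).$$
At the first play the distribution is uniform on $p_1,\dots,p_m$. Put $z^1=\rho^1+\gamma$.

Given $z^k$, perform the task
$$v_\Pi=\pi_\Pi z^k-z^k .$$
This is a task by (3) and (4). Let $v^k$ be its result and put $\bar z^k=z^k+v^k$. Then $\bar z^k$ is a convex combination of projections $\pi_{\Pi_j}z^k$, and every $\Pi_j$ is contained in the pool $\Pi$ held at the end of the task. Consequently
$$\|\bar z^k\|\le\|z^k\|,\qquad\bar z^k=\sum_{y\in\Pi}\alpha_y\kappa_y\quad\text{with all }\alpha_y\ge0. \tag{5}$$
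At play $k+1$ use probabilities proportional to the $\alpha_y$. If they all vanish, use any distribution on the pool. Finally put
$$z^{k+1}=\bar z^k+\rho^{k+1}.$$

*The regret.* The coefficients of $\rho^k$ are $a=\epsilon^ks^k-\frac12$ and $c=-\epsilon^k$. Hence $\|\rho^k\|^2\le1+m^{-1/2}$. Since $\epsilon^1s^1=1-1/m$, the function $z^1$ has $a=\frac12$ and satisfies the same bound. By (3) and (5),
$$\langle\bar z^k,\rho^{k+1}\rangle=\sum_y\alpha_y\rho^{k+1}(y)=\Big(\sum_y\alpha_y\Big)\rho^{k+1}(s^{k+1})=0 .$$
Induction now gives $\|z^k\|^2\le k(1+m^{-1/2})$. Together with (3), this yields
$$\|\kappa_y\|\,\|z^k\|\le\tfrac12(\sqrt m+1)\sqrt k\qquad(y\in Y). \tag{6}$$

By construction,
$$z^N=\sum_{k=1}^N\rho^k+\Big(\gamma+\sum_{k=1}^{N-1}v^k\Big).$$
Theorem 2 makes the term in parentheses nonnegative on the whole of $Y$. Evaluating at $y=\sigma(E^N)$, which need not belong to the pool, we obtain
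$$D^N\le\sum_{k=1}^N\rho^k(y)\le z^N(y)\le\tfrac12(\sqrt m+1)\sqrt N .$$
Restoring the factor $|B|$ proves (1).

*The calls.* The first $N$ plays require $N-1$ tasks. By (3), (4) and (6), their functions are at most $M=\sqrt{mN}$ on $Y$. In (6.3) we therefore have
$$\Lambda\le(m+1)\ln\big(m^{1/2}N^{3/2}\big)+(2m+1)\ln m\le\tfrac52(m+1)\ln(mN).$$
Use $m+1\le\frac32m$ and add the $m$ calls needed for the normalization. The total is at most
$$m+\tfrac92m^2\ln(8m)+9720\,m^5\ln(8m)\ln(mN),$$
which is less than (2). ∎

For every $m$, the coefficient in (1) is smaller than the $\sqrt{6m}$ of [13], Theorem 6. It is also smaller than the $\sqrt{2m}+1$ recorded at the end of that paper for Blackwell's strategy.

For each fixed $m\ge2$, Theorems 1 and 3 show that the worst-case number of Bayes responses needed by a strong strategy with regret $O(\sqrt N)$ has exact order $\ln N$. They do not determine the coefficient of $\ln N$, which lies between the orders $m/\ln m$ and $m^5\ln m$.

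Two features of Hannan's theorem are not retained. His strategy can use a response without reading its loss vector or knowing $|B|$, whereas the present one needs both. His theorem also limits how negative the regret can be, and no such limit is asserted here.

# PART II. CONVEX LOSSES

## §8. REGULARIZED LEADERS FROM FEW LINEAR MINIMIZATIONS

Let $Y\subset\mathbb R^m$, $m\ge2$, now be compact and convex. Suppose that its Euclidean diameter is at most a known number $D$, and that it contains a ball of radius $r$, which need not be known. A call minimizes a linear function over $Y$. Fix any norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$.

At play $k$, II chooses $s^k\in Y$ and then receives a vector $\ell^k$. If $\ell^k$ is a subgradient at $s^k$ of a convex loss $f_k$, then
$$f_k(s^k)-f_k(y)\le\ell^k(s^k-y).$$

Let $\psi_0,\psi_1,\dots$ be differentiable functions which are convex and nonnegative on $Y$. For $k\ge1$ the function $\psi_k$ may be chosen after play $k$. Suppose that $\Psi_k=\psi_0+\dots+\psi_k$ is $\lambda_k$-strongly convex on $Y$ in the given norm, with $\lambda_k>0$. Put
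$$V_k=\sum_{l=1}^k\frac{\|\ell^l\|_*^2}{2\lambda_{l-1}} .$$
Following the regularized leader, with one nonlinear minimization over $Y$ at each play, has the standard regret bound $\Psi_N(y)+V_N$; see [21].

**THEOREM 4.** *For every $\gamma>0$ there is a deterministic strategy, accessing $Y$ only by calls, such that for all $N$ and all $y\in Y$,*
$$\sum_{k=1}^N\ell^k(s^k-y)\le\Psi_N(y)+V_N+\gamma . \tag{1}$$
*The number of calls made for the first $N$ plays is*
$$O\Big(m^5\ln m\,\ln\frac{4mNDH_N}{r\gamma}\Big), \tag{2}$$
*where the implied constant is absolute and*
$$H_N=\gamma+\max_Y\Psi_N+V_N+\sum_{k=1}^N\max_{y,y'\in Y}\ell^k(y-y').$$

PROOF. Obtain a point $y^0\in Y$ by one call. Start the procedure of Theorem 2 with the pool $\{y^0\}$ and the frame
$$b_i^0(y)=\gamma\,\frac{D+y_i-y_i^0}{2mD}\quad(1\le i\le m),\qquad b_0^0=\gamma-\sum_{i=1}^mb_i^0 .$$
Take $p_0$ to be the centre of the inner ball and $p_j=p_0+re_j$. Then
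$$\Delta(b^0)=\gamma^{m+1}\Big(\frac r{2mD}\Big)^m .$$

Number the tasks from zero. For $k\ge0$, once $v^0,\dots,v^{k-1}$ are known and $k$ plays are complete, define
$$G_k(y)=\Psi_k(y)+V_k+\sum_{l=1}^k\ell^l(y-s^l)-\sum_{l=0}^{k-1}v^l(y).$$
This function is $\lambda_k$-strongly convex. Let $y_\Pi$ minimize it over the convex hull of $\Pi$. Task $k$ is
$$v_\Pi(y)=\nabla G_k(y_\Pi)(y-y_\Pi),$$
which is nonnegative on $\Pi$ by optimality. If the result is $v^k=\sum\theta_jv_{\Pi_j}$, play $s^{k+1}=\sum\theta_jy_{\Pi_j}$.

We show by induction that $G_k\ge0$ on $Y$. This holds for $G_0=\psi_0$. If it holds for $G_k$, strong convexity gives
$$G_k(y)-v_\Pi(y)\ge G_k(y_\Pi)+\tfrac12\lambda_k\|y-y_\Pi\|^2\ge\tfrac12\lambda_k\|y-y_\Pi\|^2 . \tag{3}$$
In particular $v_\Pi\le G_k$ on $Y$, so the task is bounded as required. Averaging (3) with the weights $\theta_j$ gives
$$G_k(y)-v^k(y)\ge\tfrac12\lambda_k\|y-s^{k+1}\|^2 .$$
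Since $\psi_{k+1}\ge0$, it follows that
$$G_{k+1}(y)\ge\tfrac12\lambda_k\|y-s^{k+1}\|^2+\ell^{k+1}(y-s^{k+1})+\frac{\|\ell^{k+1}\|_*^2}{2\lambda_k}\ge0 .$$

By Theorem 2, $-\sum_{l<k}v^l\le\gamma$ on $Y$ for every $k$. With $G_N\ge0$, this proves (1). It also shows that $v_\Pi\le G_k\le H_N$ on $Y$ for $k<N$. Thus (6.3) applies to the first $N$ tasks with
$$\Lambda\le(m+1)\ln\frac{2NH_N}\gamma+m\ln\frac{2mD}r ,$$
and (2) follows. ∎

In the two examples the norm is Euclidean and $\|\ell^k\|\le L$.

**EXAMPLE 1. LIPSCHITZ CONVEX LOSSES.** Take
$$\Psi_k(y)=\tfrac12\lambda_k\|y-y^0\|^2,\qquad\lambda_k=\frac LD\sqrt{2(k+1)},\qquad\gamma=\frac{DL}3 .$$
Since $\sum_1^Nk^{-1/2}\le2\sqrt N-1$, inequality (1) gives
$$\sum_{k=1}^Nf_k(s^k)-\min_{y\in Y}\sum_{k=1}^Nf_k(y)\le DL\sqrt{2(N+1)} .$$
Here $H_N=O(NDL)$. The total number of calls is therefore $O(m^5\ln m\,\ln(mND/r))$.

**EXAMPLE 2. STRONGLY CONVEX LOSSES.** Suppose that each $f_k$ is $\mu$-strongly convex. Take
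$$\psi_0(y)=\tfrac\mu2\|y-y^0\|^2,\qquad\psi_k(y)=\tfrac\mu2\|y-s^k\|^2,\qquad\gamma=\tfrac12\mu D^2 .$$
Then $\lambda_k=\mu(k+1)$ and $f_k(s^k)-f_k(y)\le\ell^k(s^k-y)-\psi_k(y)$. Hence
$$\sum_{k=1}^Nf_k(s^k)-\min_{y\in Y}\sum_{k=1}^Nf_k(y)\le\mu D^2+\frac{L^2}{2\mu}(1+\ln N).$$
For fixed $Y$, $D$, $L$ and $\mu$ we have $H_N=O(N)$. Both the regret and the total number of calls are then $O(\ln N)$.
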